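# Reliability Without Normality in Matching Prior to Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers often match on pre-treatment outcomes before a Difference-in-Differences (DiD) analysis. Existing theory says that this removes a fraction $r$ of the imbalance in a latent confounder, where the reliability $r$ is a ratio of variances. The formula comes from the normal model, and Ge and Ham (2025) retain it by assuming that the conditional moments keep their normal form. We ask what fraction is removed without that assumption. For small imbalance, it is the derivative of a mutual information with respect to signal strength, and it can be any real number even for nearly normal data. For log-concave distributions we determine it up to absolute constants, for any number of periods and any slopes: the fraction left over is a squared Hellinger distance. We also find the worst case over this class. At standardized imbalance $d$, the largest possible leftover fraction is asymptotic to $\sqrt{1-r}+d/2$ as $r\to1$ and $d\to0$. At reliability $0.99$, matching can leave 9% of even a small imbalance, where the formula predicts 1%. A held-out period gives an observable bound that is valid throughout the class.

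## 1 Introduction

Many empirical studies in operations management, economics and health policy evaluate a program by DiD. When parallel trends is in doubt, it is common to first match treated units to controls with similar covariates and similar pre-treatment outcomes. The hope is that units with the same outcome history also share their unobserved characteristics. Past outcomes are noisy, however, so part of the latent imbalance survives, and matching can do more harm than good (Chabé-Ferret, 2015; Daw and Hatfield, 2018).

The size of the surviving part therefore decides whether to match. Ham and Miratrix (2024) show that in a normal linear model it is the fraction $1-r$, where $r$ is the reliability of the pre-treatment outcomes. This extends a classical calculation for covariates measured with error (Cochran and Rubin, 1973). Ge and Ham (2025) show that the same $r$ governs the variance, and they turn both formulas into guidelines. Their framework allows non-normal data. Their formulas, however, rest on a further condition (their Remark 3.2), under which the conditional mean and variance of the confounder given past outcomes are those of the normal model.

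Less is known without that condition. Ogburn and VanderWeele (2013) and Zhang and Lee (2025) give monotonicity conditions under which adjusting for a noisy confounder reduces bias. These results give the direction of the change but not its size. Battistin and Chesher (2014) expand the bias for a fixed smooth density and small error variance, and find a term proportional to that variance. None of these results says how much bias a given reliability can leave.

### 1.1 Our Contributions

We keep the structural model and the idealized matching of Ge and Ham (2025), with a scalar confounder, and drop the normal form of the conditional moments. We call the fraction of imbalance that matching actually removes the *effective reliability*.

First, we show that for small imbalance it is the derivative of a mutual information (Theorem 3.1). The differentiation is of a kind known in information theory (Guo et al., 2005a,b), and our contribution is the link to matching. It reveals a new tradeoff: with normal errors, a non-normal confounder lowers the variance and raises the bias.

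Second, for all log-concave models we determine the bias and the latent part of the variance up to absolute constants (Theorem 4.1). The bounds are nonasymptotic and need no smoothness.

Third, we find the worst bias compatible with a given reliability in this class, with asymptotically sharp constants (Theorem 4.2). It scales with the error's standard deviation, so the expansion in the error variance is not uniform. Theorems 4.1 and 4.2 are our main results, and to our knowledge both are new.

Section 2 sets up the model. Sections 3 and 4 treat general and log-concave distributions. Section 5 turns to the matching decision, Section 6 works out an example, and Section 7 discusses limitations.

## 2 Framework

### 2.1 A Linear Structural Equation Model

Units are independent and identically distributed and are observed at $t=0,\dots,T$. Those with $Z_i=1$ are treated at $t=T$. Potential outcomes are
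$$
Y_{i,t}(0)=\alpha_t+\beta_t\theta_i+\vec\beta_{x,t}^{\top}X_i+\epsilon_{i,t},\qquad Y_{i,t}(1)=Y_{i,t}(0)+\tau\mathbf 1(t=T),
$$
where $X_i$ is observed and $\theta_i\in\mathbb R$ is latent. The pre-treatment slopes are $B=(\beta_0,\dots,\beta_{T-1})^\top\ne0$.

**Assumption 2.1 (Errors).** The $\epsilon_{i,t}$ are i.i.d. and independent of $(\theta_i,X_i,Z_i)$. They have density $g$, mean zero and variance $\sigma_E^2\in(0,\infty)$.

**Assumption 2.2 (Groups Differ by a Shift).** We have $\theta_i=\Lambda^\top X_i+U_i+\delta Z_i$, where $U_i$ is independent of $(X_i,Z_i)$ and has density $f$ and variance $\sigma^2\in(0,\infty)$.

Assumption 2.2 expresses the premise of Ge and Ham (2025) that the groups differ in their means but not in their higher moments. Here $\delta$ and $\sigma^2$ are their $\delta_{\tilde\theta}$ and $\sigma^2_{\tilde\theta}$. We write $d=|\delta|/\sigma$.

After subtracting a function of $X$, the vector of pre-treatment outcomes is
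$$
Y=BU+\epsilon
$$
for a control, and is distributed as $Y+B\delta$ for a treated unit. Let $m(y)=\mathbb E[U\mid Y=y]$, and let $\partial_B$ denote the derivative along $B$.

**Assumption 2.3 (Lipschitz Regression).** On the support of $Y$, the function $m$ is Lipschitz in the direction $B$.

### 2.2 The Matching Estimator

We use the perfect-matching idealization. Each of the $n_1$ treated units is paired with its own independent control, drawn conditionally on having the same covariates and pre-treatment outcomes. The estimator $\hat\tau$ is the mean within-pair difference at time $T$. Whenever we consider $\delta\neq0$, we assume that such matches exist, meaning that the treated law of the matching variables is absolutely continuous with respect to the control law.

**Definition 2.1 (Effective Reliability).** Let
$$
R(\delta)=\frac{\mathbb E[m(Y+B\delta)-m(Y)]}{\delta},\qquad R=R(0)=\mathbb E[\partial_Bm(Y)],\qquad \nu=\mathbb E[\operatorname{Var}(U\mid Y)].
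$$

By Assumption 2.3, $R(\delta)\to R$ as $\delta\to0$. Net of $X$, the mean latent value is $\mathbb EU+\delta$ for treated units and $\mathbb E\,m(Y+B\delta)$ for their matches. Hence
$$
\operatorname{Bias}(\hat\tau)=\beta_T\,\delta\,\{1-R(\delta)\},\qquad \operatorname{Var}(\hat\tau)\big|_{\delta=0}=\frac2{n_1}\{\sigma_E^2+\beta_T^2\nu\}. \tag{1}
$$
The formulas of Ge and Ham (2025) correspond to
$$
R(\delta)=r,\qquad \nu=\sigma^2(1-r),\qquad\text{where } r=\frac{\|B\|^2\sigma^2}{\|B\|^2\sigma^2+\sigma_E^2}. \tag{2}
$$
These hold when $m$ is affine.

## 3 Effective Reliability for General Distributions

Let $\mathcal I(a)$ be the mutual information between $U$ and $aBU+\epsilon$. It measures what the outcome history would reveal about the confounder if every slope were multiplied by $a$.

**Theorem 3.1 (Reliability as a Derivative of Information).** Let Assumptions 2.1–2.3 hold. Suppose that either (i) each error is the sum of a nondegenerate normal variable and an independent variable, or (ii) $f$ and $g$ are log-concave. Then
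$$
R=\mathcal I'(1).
$$

Appendices A.1 and B.2 contain the proof. In the normal model $\mathcal I(a)=\frac12\log(1+a^2\|B\|^2\sigma^2/\sigma_E^2)$, which gives back $R=r$. In general, matching is governed by how quickly information grows with the signal. A history can be very informative about the confounder while this derivative is small.

### 3.1 One Normal Component

Put $\lambda=\nu/\{\sigma^2(1-r)\}$. The denominator is the error of the best affine predictor of $U$, so $\lambda\le1$, with equality exactly when $m$ is affine.

**Corollary 3.1 (A Tradeoff Across Distributions).** Let Assumptions 2.1–2.3 hold.

1. If the errors are normal, then $R=\lambda r$, and $\lambda=1$ only if $U$ is normal.
2. If $U$ is normal, then $1-R=\lambda(1-r)$.

Appendix A.2 gives a direct proof. Part 1 is the matching counterpart of the identity of Guo et al. (2005a). With normal errors, every non-normal confounder makes (2) overstate the variance and understate the bias at small $\delta$, and the one factor $\lambda$ controls both mistakes. With a normal confounder, (2) is conservative for both.

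### 3.2 No Normal Component

**Proposition 3.1 (Any Value Is Possible).** Let $T=1$ and $B=1$. Fix $r_0,\eta\in(0,1)$ and $x\in\mathbb R$. There are smooth symmetric densities $f$ and $g$, everywhere within a factor $1\pm\eta$ of the $N(0,r_0)$ and $N(0,1-r_0)$ densities, for which $R=x$. The conditional mean and variance of $U$ given $Y$ are Lipschitz.

Appendix A.3 contains the proof. Matching can therefore multiply a small latent imbalance, or reverse its sign, although the moment and Lipschitz assumptions of Ge and Ham (2025) hold. The construction uses rapidly oscillating densities, which suggests restricting their shape.

## 4 Full Bias-Variance Results under Log-Concavity

**Assumption 4.1 (Log-Concavity).** The densities $f$ and $g$ are log-concave.

This covers the normal, logistic, Laplace, uniform and exponential laws, and gamma laws with shape at least one. By a theorem of Efron (1965), it implies Assumption 2.3 and $0\le R(\delta)\le1$ (Appendix B.1). The question is where in this interval $R(\delta)$ lies.

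### 4.1 The Order of the Bias and Variance

For a density $f$, the squared Hellinger distance to its shift by $u$ is
$$
H_f^2(u)=1-\int\sqrt{f(x)f(x+u)}\,dx .
$$
The histories of two units whose latent values differ by $u$ have Hellinger affinity
$$
\mathcal A(u)=\prod_{t=0}^{T-1}\{1-H_g^2(\beta_tu)\}.
$$
Let $\omega_0>0$ solve $\mathcal A(\omega_0)=1/2$, and put $\omega=\min(\omega_0,\sigma/2)$. The scale $\omega_0$, familiar from location estimation (Ibragimov and Has'minskii, 1981), is roughly the smallest latent difference that a history can detect.

In this subsection, $c$ and $C$ are positive absolute constants, and $x\asymp y$ means $cy\le x\le Cy$.

**Theorem 4.1 (Bias and Variance in Log-Concave Models).** Under Assumptions 2.1, 2.2 and 4.1,
$$
1-R\asymp H_f^2(\omega),\qquad R\asymp1-\mathcal A(\sigma),\qquad \nu\asymp\omega^2. \tag{3}
$$
For every $\delta\ne0$,
$$
c\,\min\Big(1,\frac{\omega}{|\delta|}\Big)H_f^2(\omega)\;\le\;1-R(\delta)\;\le\;C\,H_f^2(\omega+|\delta|). \tag{4}
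$$
In particular, $1-R(\delta)\asymp H_f^2(\omega)$ for $|\delta|\le\omega$. The constants do not depend on $T$, $B$, $f$ or $g$.

Appendix B.3 contains the proof. The example of Section 6 attains each side of (4) up to constants, so neither can be improved in general.

The variance depends only on how finely the history locates the confounder. The bias also depends on how much the latent density changes over that distance. For a normal $f$ we have $H_f^2(\omega)\asymp\omega^2/\sigma^2$, which is why a single number describes both in (2). For an exponential $f$ we have $H_f^2(\omega)\asymp\omega/\sigma$, and the two separate.

### 4.2 The Worst Case at a Given Reliability

Let $\mathcal W(r,d)$ be the supremum of $1-R(\delta)$ over all $T$, all slopes and all log-concave $f,g$ with reliability $r$ and standardized imbalance $d$.

**Theorem 4.2 (Square-Root Law).** For all $r\in(0,1)$ and $d\ge0$,
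$$
\mathcal W(r,d)\le\frac{\pi}{\sqrt3}\sqrt{\frac{1-r}{r}}+\frac d2 .
$$
As $r\to1$ and $d\to0$,
$$
\mathcal W(r,d)=\{1+o(1)\}\Big(\sqrt{1-r}+\frac d2\Big).
$$
The asymptotic value is attained with $T=1$, an exponential confounder and a reflected exponential error.

Appendix B.4 contains the proof. In the extremal example, the term $d/2$ arises because some treated units have latent values that no control has, although every observed history can be matched. The term $\sqrt{1-r}$ persists for small imbalance even when the treated-to-control density ratio is bounded by a number close to one.

### 4.3 Many Pre-Treatment Periods

Suppose that all pre-treatment slopes equal $\beta\neq0$, so that $1-r$ has order $1/T$. If $H_f^2(u)$ and $H_g^2(u)$ have orders $u^{k_f}$ and $u^{k_g}$ near zero, then (3) shows that $1-R$ has order
$$
T^{-k_f/k_g}.
$$
The index $k$ is $2$ under finite Fisher information, and it equals the shape for a gamma law with shape in $[1,2)$. Every exponent in $[1/2,2]$ therefore occurs.

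These rates apply to $|\delta|\le\omega$, a range that shrinks with $T$. For fixed imbalance and a smooth latent density there is an exact limit. Let $V=-\log f$, and let $J(g)\in(0,\infty]$ be the Fisher information of $g$ for location.

**Proposition 4.1 (Fixed Imbalance).** Let Assumptions 2.1, 2.2 and 4.1 hold, with equal pre-treatment slopes and with $V'$ Lipschitz on $\mathbb R$. For fixed $\delta\ne0$,
$$
\lim_{T\to\infty}\frac{1-R(\delta)}{1-r}=\frac{\sigma^2\,\mathbb E[V'(U+\delta)]/\delta}{\sigma_E^2\,J(g)} .
$$

The proof, in Appendix B.5, combines a small-error expansion like that of Battistin and Chesher (2014) with a theorem of Port and Stone (1974). As $\delta\to0$, the limit becomes $\sigma^2J(f)/\{\sigma_E^2J(g)\}$. A long history thus does not make (2) accurate in relative terms.

## 5 Determining What to Match Without Normality

DiD after matching on $X$ alone has bias $\Delta_\theta\delta$ for any $f$ and $g$, where $\Delta_\theta=\beta_T-T^{-1}\sum_{t<T}\beta_t$. By (1), also matching on pre-treatment outcomes lowers the absolute bias exactly when
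$$
|\beta_T|\,|1-R(\delta)|<|\Delta_\theta|. \tag{5}
$$
Existing guidelines use an estimate of $r$ in place of $R(\delta)$. A held-out period gives a safer substitute.

Fix $s<T$ with $\beta_s\ne0$. Let $\Gamma_s^X$ be the mean treated-minus-control gap in period $s$ after matching on $X$. Let $\Gamma_s$ be the same gap after matching on $X$ and all the other pre-treatment outcomes. Both are features of the observed data.

**Proposition 5.1 (Held-Out Bound).** Under Assumptions 2.1, 2.2 and 4.1, with $T\ge2$ and $\delta\ne0$,
$$
0\le1-R(\delta)\le\Gamma_s/\Gamma_s^X .
$$

Appendix C proves this by a monotonicity argument in the style of Zhang and Lee (2025). If (5) holds with this ratio in place of $1-R(\delta)$, then matching lowers the bias. No estimate of $\sigma_E^2$ is needed to form the ratio.

## 6 Illustration

Let $T=1$ and $B=1$. Let $U$ be exponential with mean $\sigma$, and let $\epsilon=b-E$, where $E$ is exponential with mean $b$. Then $r=\sigma^2/(\sigma^2+b^2)$. Given $U-E=s$, the variable $U$ is $\max(s,0)$ plus an exponential variable whose law does not depend on $s$. So the regression has slope $\mathbf 1(s>0)$.

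For $t\ge0$, we have $\mathbb P(U-E>t)=\frac{\sigma}{\sigma+b}e^{-t/\sigma}$ and $\mathbb P(U-E<-t)=\frac b{\sigma+b}e^{-t/b}$. Integrating gives
$$
R=\frac{\sqrt r}{\sqrt r+\sqrt{1-r}},\qquad
1-R(\delta)=\begin{cases}1-R\,\dfrac{1-e^{-d}}{d},&\delta<0,\\[2mm](1-R)\,\dfrac{1-e^{-\delta/b}}{\delta/b},&\delta>0.\end{cases} \tag{6}
$$
Standard deviations have replaced variances in the reliability formula.

**Table 1.** Leftover fraction $1-R(\delta)$, computed from (6).

| $r$ | Formula (2) | $\delta=-0.5\sigma$ | $\delta=-0.1\sigma$ | $\delta\to0$ | $\delta=0.1\sigma$ | $\delta=0.5\sigma$ |
|---|---|---|---|---|---|---|
| 0.90 | 0.100 | 0.410 | 0.286 | 0.250 | 0.216 | 0.129 |
| 0.99 | 0.010 | 0.285 | 0.135 | 0.091 | 0.058 | 0.018 |

Take $r=0.9$, $\delta=0.1\sigma$ and $\beta_0/\beta_1=0.85$. Overlap is excellent, since the latent density ratio is at most $e^{0.1}$. In units of $\beta_1\delta$, DiD has bias $0.15$. Formula (2) recommends matching because it predicts a bias of $0.10$. The actual bias after matching is $0.216$.

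## 7 Discussion

Outside the normal model, the bias and the variance of matching are governed by different quantities. Under log-concavity, high reliability still protects against bias from a small imbalance, but the guaranteed leftover fraction is about $\sqrt{1-r}$ rather than $1-r$.

Our results have limits. They concern a scalar confounder, groups that differ by a shift, and perfect matches. The variance is evaluated at $\delta=0$. We have not optimized the constants in Theorem 4.1, and we determine $\mathcal W(r,d)$ exactly only in the limit. Its value at fixed $r$ and $d$ remains open.

# Appendix

## A Proofs for Section 3

We write $\mathsf h$ for differential entropy.

### A.1 Proof of Theorem 3.1, Case (i)

Write $Y_a=aBU+\epsilon=\xi_a+\eta N$, where $N$ is standard normal in $\mathbb R^T$ and independent of $\xi_a$. The density $p_a$ of $Y_a$ satisfies $\nabla\log p_a(y)=\eta^{-2}\mathbb E[\xi_a-y\mid Y_a=y]$, which is continuous in $(a,y)$. Conditioning reweights $\xi_a$ by a decreasing function of $\|\xi_a-y\|$, so
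$$
\|\nabla\log p_a(y)\|\le\eta^{-2}\,\mathbb E\|\xi_a-y\|\le\eta^{-2}(\|y\|+\mathbb E\|\xi_a\|). \tag{7}
$$
Relative entropy is nonnegative, and therefore
$$
\mathbb E[\log p_a(Y_1)-\log p_a(Y_a)]\le\mathsf h(Y_a)-\mathsf h(Y_1)\le\mathbb E[\log p_1(Y_1)-\log p_1(Y_a)].
$$
Since $Y_a-Y_1=(a-1)BU$, the bound (7) and dominated convergence show that both outer terms equal $-(a-1)\mathbb E[U\partial_B\log p_1(Y)]+o(|a-1|)$. As $\mathcal I(a)=\mathsf h(Y_a)-\mathsf h(\epsilon)$,
$$
\mathcal I'(1)=-\int m\,\partial_Bp_1=\int p_1\,\partial_Bm=R .
$$
The integration by parts is valid because $mp_1$, $m\,\partial_Bp_1$ and $p_1\partial_Bm$ are integrable. ∎

### A.2 Proof of Corollary 3.1

Let $v(y)=\operatorname{Var}(U\mid Y=y)$. With normal errors, replacing $y$ by $y+tB$ multiplies the conditional density of $U$ at $x$ by a constant times $\exp(t\|B\|^2x/\sigma_E^2)$. Hence $\partial_Bm=\|B\|^2v/\sigma_E^2$, and $R=\|B\|^2\nu/\sigma_E^2=\lambda r$. If $\lambda=1$, then $\nabla\log p_1(y)=(Bm(y)-y)/\sigma_E^2$ is affine. So $Y$ is normal, and dividing characteristic functions shows that $U$ is normal.

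With normal $U$, the conditional law of $U-t$ given $Y=y+tB$ is that of $U$ given $Y=y$, reweighted by $\exp(-tx/\sigma^2)$. Hence $\partial_Bm=1-v/\sigma^2$, and $1-R=\nu/\sigma^2=\lambda(1-r)$. ∎

### A.3 Proof of Proposition 3.1

Let $a=\eta/2$ and $\Delta\in[-1,1]$. Multiply the two normal densities by $1+a\cos(kx)$ and $1+a\cos((k+\Delta)x)$ respectively, and normalize. The normalizing constants tend to one as $k\to\infty$, uniformly in $\Delta$, so the density bounds hold for large $k$.

In the unperturbed normal model, given $Y=y$, we have $U=r_0y+G$ and $\epsilon=(1-r_0)y-G$, where $G\sim N(0,v)$ and $v=r_0(1-r_0)$. Define
$$
D_j(y)=\mathbb E\big[G^j\{1+a\cos(k(r_0y+G))\}\{1+a\cos((k+\Delta)((1-r_0)y-G))\}\big].
$$
In the perturbed model, $Y$ has density proportional to $\phi D_0$, where $\phi$ is the standard normal density. The conditional mean is $r_0y+D_1/D_0$ and the conditional variance is $D_2/D_0-(D_1/D_0)^2$. Both are Lipschitz, because the $D_j$ and their derivatives are bounded and $D_0\ge(1-a)^2$.

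Expand the product of cosines, and put $\zeta=k+\Delta(1-r_0)$. Every term oscillates in $G$ at frequency at least $k-1$, except the constant and $\frac{a^2}2\cos(\zeta y-\Delta G)$. With $\gamma=\frac{a^2}2e^{-v\Delta^2/2}$, it follows that
$$
D_0=1+\gamma\cos\zeta y,\qquad D_1=\gamma v\Delta\sin\zeta y,
$$
up to errors that, with their derivatives, are exponentially small in $k$, uniformly in $y$.

Now $R-r_0=\{1+o(1)\}\int\phi\,(D_1'-D_1D_0'/D_0)$, and $\int\phi D_1'=\int y\phi D_1$ is bounded. Therefore
$$
R=O(1)+\{1+o(1)\}\,\gamma^2v\Delta\zeta\int\phi(y)\frac{\sin^2\zeta y}{1+\gamma\cos\zeta y}\,dy .
$$
The integral is bounded away from zero, so $R\to\pm\infty$ for $\Delta=\pm1$. For fixed large $k$, $R$ is continuous in $\Delta$ and thus takes the value $x$. ∎

## B Proofs for Section 4

Except in B.5, the constants $c$ and $C$ are absolute and may change from line to line.

### B.1 Preliminaries

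We use the following standard facts about log-concave laws.

- **(F1)** Marginals, conditional laws and convolutions are log-concave (Prékopa, 1973).
- **(F2)** A log-concave variable with standard deviation $\sigma$ has density at most $1/\sigma$. It deviates from its mean by more than $t\sigma$ with probability at most $Ce^{-ct}$ (Lovász and Vempala, 2007).
- **(F3)** For independent log-concave $U$ and $W$, the conditional law of each given $U+W=s$ is stochastically increasing in $s$ (Efron, 1965).
- **(F4)** If log-concave densities $f_n$ converge weakly to a nondegenerate law, that law has a log-concave density $f$. Moreover $f_n\to f$ locally uniformly away from the endpoints of its support, and $f_n(x)\le Ke^{-|x|/K}$ for some $K$ (Cule and Samworth, 2010).
- **(F5)** If $f$ is log-concave with distribution function $F$, then $f\circ F^{-1}$ is concave (Bobkov, 1996).

*Hellinger distances.* Let $f$ be log-concave with standard deviation $\sigma$. By (F1), $1-H_f^2$ is even and log-concave, so $H_f$ increases with $|u|$. For $u>0$ and $k>0$,
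$$
H_f(ku)\le\lceil k\rceil H_f(u),\qquad 1-\frac{4\sigma}u\le H_f^2(u)\le\frac u\sigma . \tag{8}
$$
The first bound is the triangle inequality. For the second, split the affinity at the midpoint of the two means, and apply the Cauchy–Schwarz and Chebyshev inequalities. For the third, $H_f^2(u)$ is at most the total variation distance, which for a unimodal density is at most $u\|f\|_\infty$.

In particular $H_f^2(\sigma/2)\ge c$. For $0<u\le\sigma/2$ and $0<k\le1$, convexity of $-\log(1-H_f^2)$ gives
$$
H_f^2(ku)\le-k\log\{1-H_f^2(u)\}\le2kH_f^2(u). \tag{9}
$$

*Reduction to one period.* Put $W=B^\top\epsilon/\|B\|^2$, $A=\epsilon-BW$ and $S=U+W$. Then $Y=BS+A$, and observing $Y$ is the same as observing $(S,A)$. A shift along $B$ moves only $S$. Given $A$, the variable $W$ is log-concave and independent of $U$. Its conditional standard deviation $b_A$ satisfies
$$
\bar b^2:=\mathbb E\,b_A^2\le\operatorname{Var}W=\sigma^2(1-r)/r. \tag{10}
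$$
Subtracting $\mathbb E[W\mid A]$ changes none of the quantities below, so we may center $W$ when convenient.

For a scalar log-concave pair $(U,W)$, let $p$ be the density of $S=U+W$ and put $e(s)=\mathbb E[W\mid S=s]=s-m(s)$. By (F3), both $m'$ and $e'$ lie in $[0,1]$. Define
$$
\Psi(U,W)=\int e'p,\qquad\text{so that}\qquad\Psi(U,W)+\Psi(W,U)=1 .
$$
In the $T$-period model we obtain $0\le\partial_Bm\le1$ and
$$
1-R=\mathbb E\,\Psi(U,W_A), \tag{11}
$$
where $W_A$ has the conditional law of $W$ given $A$.

### B.2 Preliminary Lemmas

Let $U$ and $W$ be independent, centered and log-concave, with variances $\sigma^2$ and $1$. Write $\psi(b)=\Psi(U,bW)$. Let $K(b)=\mathsf h(U+bW)-\mathsf h(U)$, the mutual information between $W$ and $U+bW$.

**Lemma B.1.** The function $\psi$ is continuous and nondecreasing, and $bK'(b)=\psi(b)$.

*Proof.* We first check that $\Psi$ is continuous under weak convergence to a nondegenerate log-concave pair. By (F4), $p_n\to p$ in $L^1$ and $e_n\to e$ wherever $p>0$. Since $0\le e_n'\le1$, the derivatives converge weak-star on compact subintervals of $\{p>0\}$. Hence $\int e_n'p_n\to\int e'p$. The entropies also converge, by dominated convergence.

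It thus suffices to prove monotonicity, and the identity $K(b_2)-K(b_1)=\int_{b_1}^{b_2}\psi(b)\,db/b$, after adding a small independent normal variable to $U$. The identity then follows from A.1, with $bW$ as the signal and $U$ as the error.

For monotonicity we use a crossing argument in the spirit of Lehmann (1988). The score $V'=-f'/f$ is nondecreasing, has mean zero, and grows at most linearly by (7). Let $E_b(u)$ be the event that $U+bW$ exceeds its $u$-quantile $s_u$, and put
$$
M_b(u)=\mathbb E[U;E_b(u)],\qquad L_b(u)=\mathbb E[V'(U);E_b(u)] .
$$
Then $M_b'(u)=-m(s_u)$ and $L_b'(u)=(p'/p)(s_u)$. Both functions are therefore concave. They vanish at $0$ and $1$ and have square-integrable derivatives. Integration by parts gives
$$
1-\psi(b)=-\int mp'=\int_0^1M_b'L_b' .
$$

Let $b_1<b_2$. The events $E_{b_1}(u)$ and $E_{b_2}(u)$ are half-planes of equal probability whose boundaries meet at a point $(x_0,w_0)$. Up to null sets, $U>x_0$ on $E_{b_1}\setminus E_{b_2}$ and $U<x_0$ on $E_{b_2}\setminus E_{b_1}$. Every nondecreasing function of $U$ therefore has at least as large an integral over $E_{b_1}$ as over $E_{b_2}$. So $M_{b_1}\ge M_{b_2}$ and $L_{b_1}\ge L_{b_2}$.

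Finally, $\int_0^1\varphi'\chi'\ge0$ whenever $\varphi\ge0$ vanishes at the endpoints, $\chi$ is concave, and both derivatives are square integrable. Hence
$$
\psi(b_2)-\psi(b_1)=\int_0^1(M_{b_1}-M_{b_2})'L_{b_1}'+\int_0^1(L_{b_1}-L_{b_2})'M_{b_2}'\ge0. \qquad ∎
$$

*Proof of Theorem 3.1, case (ii).* We have $\mathcal I(a)=\mathbb E[\mathsf h(aU+W_A)-\mathsf h(W_A)]$. By Lemma B.1 with the two variables exchanged, the integrand has derivative $\Psi(W_A,aU)/a$, which is bounded near $a=1$. Differentiate under the expectation and apply (11). ∎

The next comparison uses techniques standard for mutual information (see Haussler and Opper, 1997).

**Lemma B.2.** For $0<b\le2\sigma$, we have $K(b)\asymp H_f^2(b)$.

*Proof.* Let $f_w=f(\cdot-bw)$, and write $H^2(\cdot,\cdot)$ for one minus the affinity of two densities. Then $K(b)=\mathbb E\operatorname{KL}(f_W\|p)\ge2\,\mathbb EH^2(f_W,p)$. For an independent copy $W'$, the triangle inequality gives $2K(b)\ge\mathbb EH_f^2(b(W-W'))$. By (F2), $|W-W'|\ge1/4$ with probability at least $1/2$. The lower bound now follows from (8).

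For the upper bound, let $M=\|f\|_\infty$ and let $\ell$ be the length of $\{f\ge M/2\}$. By log-concavity, $\{f\ge M2^{-k}\}$ has length at most $k\ell$. So $1=\int f\le M\ell\sum_{k\ge1}k2^{-k}=2M\ell$, and $\ell\ge\sigma/2\ge b/4$. Every $x$ therefore lies in an interval of length $b/4$ on which $f\ge f(x)/2$.

Let $\bar p$ be the density of $U+bL$, where $L$ is an independent standard Laplace variable. Restricting the convolution integral for $\bar p(s)$ to the interval just found for $x=s-bw$ gives $f_w\le Ce^{|w|}\bar p$.

For $Q\ge1$ and $0\le t\le Q$, we have $t\log t-t+1\le C(1+\log Q)(\sqrt t-1)^2$. This, convexity of $H^2$, and (8) give
$$
\operatorname{KL}(f_w\|\bar p)\le C(1+|w|)\,\mathbb EH_f^2(b(w-L))\le C(1+|w|)^3H_f^2(b).
$$
Since $K(b)\le\mathbb E\operatorname{KL}(f_W\|\bar p)$ and $\mathbb E|W|^3\le C$, the upper bound follows. ∎

**Lemma B.3.** For every $b>0$, we have $\psi(b)\asymp H_f^2(b)$.

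*Proof.* Let $b\le\sigma/2$. Lemmas B.1 and B.2 give
$$
\psi(b)\log2\le K(2b)-K(b)\le CH_f^2(b).
$$
For $0<k<1$, the same lemmas and (9) give
$$
\psi(b)\log(1/k)\ge K(b)-K(kb)\ge(c-2Ck)H_f^2(b).
$$
Choose $k$ to be a small absolute constant. For $b>\sigma/2$, monotonicity places both $\psi(b)$ and $H_f^2(b)$ in $[c,1]$. ∎

### B.3 Proof of Theorem 4.1

*Step 1: the size of $b_A$.* Let $H_A$ be the Hellinger function of $W_A$. Computing the affinity in the coordinates $(W,A)$ gives $\mathcal A(u)=\mathbb E[1-H_A^2(u)]$. The function $\mathcal A$ is continuous and log-concave, and decreases from one to zero. So $\omega_0$ is well defined and $\mathcal A(k\omega_0)\le2^{-k}$ for $k\ge1$.

By (8), $1-H_A^2(k\omega_0)\ge1/2$ when $b_A\ge2k\omega_0$, and $1-H_A^2(\omega_0)\le1/4$ when $b_A\le\omega_0/16$. Therefore
$$
\mathbb P(b_A\ge2k\omega_0)\le2^{1-k},\qquad\mathbb P(b_A\ge\omega_0/16)\ge1/4. \tag{12}
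$$

*Step 2: the effective reliability.* By (11) and Lemma B.3, $1-R\asymp\mathbb EH_f^2(b_A)$. By (8) and (12),
$$
\tfrac14H_f^2(\omega_0/16)\le\mathbb EH_f^2(b_A)\le H_f^2(\omega_0)\,\mathbb E(1+b_A/\omega_0)^2\le CH_f^2(\omega_0).
$$
Hence $1-R\asymp H_f^2(\omega_0)\asymp H_f^2(\omega)$, where the last step uses $H_f^2(\sigma/2)\ge c$. Lemma B.3 with the variables exchanged gives $R\asymp\mathbb EH_A^2(\sigma)=1-\mathcal A(\sigma)$.

*Step 3: the variance.* Predicting $U$ by its mean, or by $S-\mathbb E[W\mid A]$, gives $\nu\le\min(\sigma^2,\bar b^2)\le C\omega^2$.

The lower bound is of the type of Weiss and Weinstein (1985). The affinity between the joint laws of $(U,Y)$ and $(U+\omega,Y)$ is $\{1-H_f^2(\omega)\}\mathcal A(\omega)\ge1/4$. Conditioning on $Y$ and applying (8) shows that it is at most $4\,\mathbb E\sqrt{\operatorname{Var}(U\mid Y)}/\omega\le4\sqrt\nu/\omega$. This proves (3).

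*Step 4: finite imbalance.* Let $p_Y$ be the density of $Y$, and put
$$
\kappa(t)=\int\{1-\partial_Bm(y)\}\,p_Y(y-tB)\,dy,\qquad\text{so that}\qquad1-R(\delta)=\frac1\delta\int_0^\delta\kappa(t)\,dt. \tag{13}
$$
This is well defined for $t$ between $0$ and $\delta$, because matches exist and the support of $Y$ is convex.

The factor in braces lies in $[0,1]$. By the triangle inequality in $L^2$ and the data-processing inequality,
$$
\big|\sqrt{\kappa(t)}-\sqrt{\kappa(0)}\big|\le\big\|\sqrt{p_Y(\cdot-tB)}-\sqrt{p_Y}\big\|_2\le\sqrt2\,H_f(t).
$$
Since $\kappa(0)\asymp H_f^2(\omega)$, the upper bound in (4) follows. By (9), we also have $\kappa(t)\ge\kappa(0)/4$ for $|t|\le c\omega$. As $\kappa\ge0$, the lower bound follows too. ∎

### B.4 Proof of Theorem 4.2

In (13), $|\kappa(t)-\kappa(0)|$ is at most the total variation distance between $f$ and its shift by $t$, and hence at most $|t|/\sigma$. Thus
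$$
|R(\delta)-R|\le d/2. \tag{14}
$$
It remains to bound $\Psi(U,W)$ for a scalar pair with standard deviations $\sigma$ and $b$.

*Step 1: a bound for all $b$.* For a threshold $z$, put $q=\mathbb P(W>z)$ and $\eta_z(s)=\mathbb P(W>z\mid S=s)$. On $\{p>0\}$, the function $\eta_z$ is continuous, and it is nondecreasing by (F3). Since $e(s)-e(s')=\int\{\eta_z(s)-\eta_z(s')\}\,dz$,
$$
\Psi(U,W)=\int j(z)\,dz,\qquad j(z)=\int p\,d\eta_z .
$$
With $M=\|f\|_\infty$,
$$
p(s)\eta_z(s)=\mathbb E[f(s-W);W>z]\le Mq,\qquad p(s)\{1-\eta_z(s)\}=\mathbb E[f(s-W);W\le z]\le M(1-q). \tag{15}
$$
Let $\chi(u)=-u\log u$. Using the second bound where $\eta_z\le q$ and the first elsewhere,
$$
j(z)\le M\int_0^q\frac{1-q}{1-t}\,dt+M\int_q^1\frac qt\,dt=M\{\chi(1-q)+\chi(q)\}. \tag{16}
$$

Integrating in $z$ produces cumulative entropies (Rao et al., 2004). Let $G$ be the distribution function of the centered $W$, and let $\varphi(u)$ be $\chi(u)$, $\chi(1-u)$ or their sum. Integration by parts and the Cauchy–Schwarz inequality give
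$$
\int\varphi(G(z))\,dz=-\int_0^1\varphi'(u)G^{-1}(u)\,du\le b\,\|\varphi'\|_2. \tag{17}
$$
The three norms are $1$, $1$ and $\pi/\sqrt3$. Hence $\Psi\le(\pi/\sqrt3)\,b/\sigma$. With (10), (11) and (14), this proves the first claim.

*Step 2: small $b$.* Take any sequence of centered log-concave pairs $(U_n,W_n)$ with $\sigma=1$ and $b_n\to0$. We show that $\limsup\Psi_n/b_n\le1$. By (F2) and (F4), we may pass to a subsequence along which $f_n\to f$ and $W_n/b_n$ converges to a law $G$, both limits having variance one.

Let $f_-$ and $f_+$ be the limits of $f$ at the left and right ends of its support, equal to zero at an infinite end. If $x_n$ tends to a finite left endpoint, then $\limsup f_n(x_n)\le f_-$. To see this, use $f_n(x_n)\le f_n(x_n+t)^2/f_n(x_n+2t)$, and let $n\to\infty$ and then $t\downarrow0$. The right end is treated in the same way.

Given $\varepsilon>0$, this and (F4) provide points $s_-<s_+$ inside the support, and $\rho>0$, such that for large $n$,
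$$
f_n\le f_-+\varepsilon\ \text{ on }(-\infty,s_-+\rho],\qquad f_n\le f_++\varepsilon\ \text{ on }[s_+-\rho,\infty).
$$

Fix $x$ with $q=1-G(x)\in(0,1)$, and take $z=b_nx$. The variables $f_n(s_\pm-W_n)$ are bounded and converge in probability to $f(s_\pm)>0$. Hence $\eta_z(s_\pm)\to q$, and $[s_-,s_+]$ contributes $o(1)$ to $j_n(z)$.

Uniformly over $s\le s_-$, the second expectation in (15) is at most $(f_-+\varepsilon)(1-q)+o(1)$. Uniformly over $s\ge s_+$, the first is at most $(f_++\varepsilon)q+o(1)$. The calculation in (16) now gives
$$
\limsup_nj_n(b_nx)\le(f_-+\varepsilon)\chi(1-q)+(f_++\varepsilon)\chi(q).
$$
For $q\in\{0,1\}$ this follows from (16) directly. Also $j_n(b_nx)\le Ce^{-c|x|}$ by (16) and (F2). Fatou's lemma and (17), followed by $\varepsilon\to0$, give
$$
\limsup\Psi_n/b_n\le f_-+f_+ .
$$

*Step 3: $f_-+f_+\le1$.* We may assume the sum is positive. By (F5), $P=f\circ F^{-1}$ satisfies $P(u)\ge(1-u)f_-+uf_+$. Hoeffding's formula
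$$
\operatorname{Var}U=\int_0^1\!\!\int_0^1\frac{\min(u,v)-uv}{P(u)P(v)}\,du\,dv
$$
shows that the law whose $P$ is this affine function has variance $v_*\ge1$.

That law is an exponential of rate $\mu=|f_--f_+|$, possibly reflected, truncated to an interval whose length we write as $2x/\mu$. For it, $f_-+f_+=\mu\coth x$ and $v_*=\mu^{-2}(1-x^2/\sinh^2x)$. Since $x\ge\tanh x$,
$$
(f_-+f_+)^2\le(f_-+f_+)^2v_*=\coth^2x\,\Big(1-\frac{x^2}{\sinh^2x}\Big)\le1 .
$$
The uniform and untruncated cases are the limits $x\to0$ and $x\to\infty$.

*Step 4: conclusion.* By Steps 2 and 3, for each $\varepsilon>0$ there is $\rho>0$ such that $\Psi\le(1+\varepsilon)b/\sigma$ whenever $b\le\rho\sigma$. Otherwise $\Psi\le1\le b^2/(\rho\sigma)^2$. By (10), (11) and (14),
$$
\mathcal W(r,d)\le(1+\varepsilon)\sqrt{\frac{1-r}r}+\frac{1-r}{\rho^2r}+\frac d2 .
$$
Formula (6) with $\delta\le0$ gives the matching lower bound. ∎

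### B.5 Proof of Proposition 4.1

Here the constants may depend on $f$ and $\delta$. Condition on $A$, center $W$, and write $b=b_A$. Then
$$
e(s)=\frac{\mathbb E[We^{D}]}{\mathbb E[e^{D}]},\qquad D=V(s)-V(s-W),\qquad WV'(s)-CW^2\le D\le WV'(s).
$$
If $b(1+|s|)$ is below a small constant, then (F2) and $|e^D-1-D|\le D^2e^{\max(D,0)}$ give $e(s)=b^2V'(s)+O(b^3(1+|s|)^2)$. Otherwise we use $|e(s)|\le\mathbb E|s-S|\le C(1+|s|+b)$, which holds because $e$ is 1-Lipschitz and $\mathbb E\,e(S)=0$. In both cases,
$$
|e(s)-b^2V'(s)|\le Cb^3(1+|s|)^4 .
$$
Consequently $\mathbb E[e(S+\delta)\mid A]=b_A^2\,\mathbb EV'(U+\delta)+O(b_A^3+b_A^7)$. By (12), $\mathbb E\,b_A^k\le C_k\bar b^k$, and by (10), $\bar b=O(T^{-1/2})$. Averaging over $A$,
$$
\delta\{1-R(\delta)\}=\bar b^2\,\mathbb EV'(U+\delta)+O(T^{-3/2}).
$$

The quantity $\beta^2\bar b^2$ is the variance of the Pitman estimator of location from $T$ draws of $g$. Port and Stone (1974) prove that $T$ times this variance tends to $1/J(g)$, with $1/\infty=0$, whenever $g$ has a finite absolute moment of some positive order. Since $T(1-r)\to\sigma_E^2/(\beta^2\sigma^2)$, the result follows. ∎

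## C Proof of Proposition 5.1

By reflecting $U$ and the period-$s$ outcome if necessary, we may take $\delta>0$ and $\beta_s>0$. Let $m_-$ and $R_-(\delta)$ be defined from the other pre-treatment periods. As in (1), $\Gamma_s^X=\beta_s\delta$ and $\Gamma_s=\beta_s\delta\{1-R_-(\delta)\}$. We know that $R(\delta)\le1$, so it suffices to show that $R(\delta)\ge R_-(\delta)$.

Fix the other outcomes at $y_-$, and let $\ell(x)$ be their likelihood. The conditional density of the latent value is proportional to $f(x)\ell(x)$ for controls and to $f(x-\delta)\ell(x)$ for treated units. Since $f$ is log-concave, the second dominates the first in likelihood ratio. The period-$s$ outcome is therefore stochastically larger for treated units.

By (F3), $m(y_-,\cdot)$ is nondecreasing. Its conditional mean among treated units is thus at least its conditional mean among controls, which is $m_-(y_-)$. Averaging over the treated law of $y_-$ gives $R(\delta)\ge R_-(\delta)$. ∎
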